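\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\curl}{\mathrm{curl}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\fgrad}{F_{\mathrm{GRAD}}}
\newcommand{\fquad}{F_{\mathrm{QUAD}}}
\newcommand{\eol}{\textsc{End-of-Line}}

\title{One matching pennies edge is PPAD-hard:\\ the limits of tractable first-order equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projected gradient ascent efficiently approximates the first-order equilibrium constraints generated by all gradient fields on the set of action profiles. We show that this family cannot be enlarged. Fix any vector field $f$ on $[-1,1]^d$ with polynomial smoothness bounds and with curl at least $1/\poly(d)$ at some point. At inverse-polynomial accuracy, finding a local or stationary correlated equilibrium with respect to the gradient fields together with $f$ takes $2^{\Omega(d)}$ queries. It is PPAD-complete when $f$ and such a point are efficiently computable. Conversely, gradient ascent handles $f$ up to an error proportional to its curl.

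These bounds follow from the hardness of Nash equilibrium in games whose field is a gradient plus $f$, which persists in finite games. We prove that finding an inverse-polynomially accurate Nash equilibrium of a two-action polymatrix game is PPAD-complete even when a single edge is matching pennies and every other edge pays its two players identically. Without that edge the problem is solvable in polynomial time. So is the opposite case, in which all but a fixed number of edges are zero-sum.
\end{abstract}

\tableofcontents

\section{Introduction}

We ask how far the tractability of gradient fields extends in equilibrium computation. Consider $d$ players with actions in $[-1,1]$ and smooth utilities $u_i$, and call $g=(\partial_i u_i)_{i\le d}$ the \emph{field} of the game. Gradient fields make equilibria easy to approximate in two ways: when they generate the deviations that an equilibrium must withstand, and when $g$ is itself a gradient. Each gives us a motivation.

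\vspace{8pt}\noindent\textbf{Refining coarse equilibria.} Ahunbay \cite{Ahu} defines \emph{local} and \emph{stationary} correlated equilibria (CE) with respect to a family $F$ of vector fields, and calls them \emph{coarse} when $F$ consists of gradient fields. On the cube, and on several other action sets, projected gradient ascent approximates both notions for all gradient fields at once, with no concavity assumption. That paper leaves two questions open. The first is whether an algorithm can keep this guarantee while also meeting non-coarse constraints. The second is whether any non-coarse stationary CE is tractable. Both bear on the search for the strongest tractable solution concept in non-concave games. Gradient ascent itself fails against non-gradient fields, but that says nothing about other algorithms.

\vspace{8pt}\noindent\textbf{Almost common interests.} If all players share a payoff, then better-response dynamics reach an $\epsilon$-Nash equilibrium in $\poly(d,1/\epsilon)$ steps. General games are PPAD-hard at this accuracy. One might expect the difficulty to grow gradually with the amount of conflict, measured for instance by the rank of the antisymmetric part of the Jacobian of $g$. This is what happens near zero-sum games: bimatrix games $(A,B)$ in which $A+B$ has fixed rank admit an approximation scheme polynomial in $1/\epsilon$ \cite{KT}. We ask whether anything similar holds near common-interest games.

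\subsection{Our results \& contributions}

Our first result is that the least possible amount of conflict already gives the full hardness of Nash equilibrium. In a polymatrix game each edge of a graph carries a two-player game, and each player receives the sum of her edge payoffs. A \emph{coordination edge} pays both of its players the same amount. A \emph{matching pennies edge} has actions $\lambda,\mu\in\{-1,1\}$ and pays $\lambda\mu$ and $-\lambda\mu$.

\begin{theorem}\label{thm:edge}
There is a constant $C$ for which the following problem is PPAD-complete. Given a $d$-player polymatrix game with two actions per player and edge payoffs in $[-1,1]$, in which one edge is matching pennies and all other edges are coordination edges, find a $d^{-C}$-Nash equilibrium.
\end{theorem}

The field of such a game is $\nabla Q+R$, where $Q$ is quadratic and
\[
R(x)=(x_2,-x_1,0,\dots,0).
\]
Every player but the second has the incentives of the common payoff $Q+x_1x_2$. The theorem therefore applies to a team with identical interests and a single outsider who has two actions.

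Our main result says that nothing about $R$ matters except that it is not a gradient. Let $\fgrad$ be the set of gradient fields on $[-1,1]^d$ whose magnitude and Lipschitz constant are at most $1$. Call a sequence of vector fields $f^d:[-1,1]^d\to\R^d$ \emph{regular} if $\|f^d\|$, the norm of its Jacobian, and the Lipschitz constant of its Jacobian are at most $\poly(d)$. Write
\[
\curl(f)=\max_{x,i,j}|\partial_jf_i(x)-\partial_if_j(x)|,
\]
which is zero exactly when $f$ is a gradient field. The equilibrium notions below are recalled in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:main}
Let $(f^d)$ be regular, and let $F=\fgrad\cup\{f^d\}$.
\begin{enumerate}
\item Suppose the field of a game is bounded by $G_g$ and is $L_g$-Lipschitz. Then $\poly(d,G_g,L_g,1/\epsilon)$ steps of projected gradient ascent give a distribution of polynomial support that is both an $\epsilon'$-local and an $\epsilon'$-stationary CE with respect to $F$, where $\epsilon'=\epsilon+G_g\,d^{3/2}\curl(f^d)$.
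\item Suppose $\curl(f^d)\ge1/\poly(d)$. Consider games with field $\nabla h+f^d$, where the magnitude and Lipschitz constant of $\nabla h$ are bounded by a suitable polynomial in $d$. For some $\epsilon=1/\poly(d)$, each of the following needs $2^{\Omega(d)}$ queries to $(h,\nabla h)$, even for randomised algorithms with success probability $1/2$:
\begin{enumerate}
\item finding an $\epsilon$-first-order Nash equilibrium;
\item finding an $\epsilon$-local CE with respect to $F$;
\item finding an $\epsilon$-stationary CE with respect to $F$.
\end{enumerate}
\item Suppose also that $f^d$ can be evaluated in polynomial time, and that a point where its curl is at least $1/\poly(d)$ can be found in polynomial time. Then the three problems in part 2 are PPAD-complete, with $h$ an explicit piecewise quadratic function and distributions written as lists.
\end{enumerate}
\end{theorem}

Part 1 is the guarantee of \cite{Ahu} combined with the Poincar\'e lemma. Parts 2 and 3 are new. They answer the first question of \cite{Ahu} negatively for efficient algorithms, including centralised ones that know the whole game. The lower bounds use test functions of the entire action profile, as the definition in \cite{Ahu} allows. They do not concern equilibria in which a player's deviation may depend only on her own action.

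The second question has a two-part answer. By Theorem~\ref{thm:main}, stationary CE is hard for every family that contains $\fgrad$ and a regular field of non-negligible curl. In polymatrix games it is already hard for the gradients of quadratics together with $R$ (Corollary~\ref{cor:quad}). If the coarse constraints are given up, however, a tractable non-coarse family does exist, namely the infinitesimal rigid motions (Proposition~\ref{prop:rigid}). We also show that exchanging the roles of coordination and zero-sum edges in Theorem~\ref{thm:edge} makes the problem easy (Proposition~\ref{prop:zs}).

\subsection{Technical summary \& overview}

Hardness proofs for fixed points typically embed an exponentially long path in a cube and push along it with a force of inverse-polynomial size. A gradient field cannot do this, since its potential would have to grow exponentially. A rotation, on the other hand, does positive work on every turn of a circle. We therefore reserve two coordinates for a \emph{clock}, and lay out the path so that the clock turns once per edge of an \eol{} instance. A potential ties all the other coordinates to the clock, so a force in one plane drives the whole computation.

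The difficulty is to exclude every other equilibrium, including unstable ones, when almost all forces must be conservative. We use a penalty $D\ge0$ that vanishes along the path, and one extra coordinate $z\in[0,1]$ that acts as a switch. It turns the penalty off outside a thin tube around the path, and the remaining force then leads to the start of the path. Equilibria could still occur in the core of the tube, where $z=1$, or on its wall, where balancing the steep penalty forces $z$ to be small. We multiply the driving force by $2z-1$, so that it points forwards in the core and backwards on the wall. It can vanish only near $z=1/2$, and that value of $z$ is possible in neither place.

The resulting field differs from a gradient in one coordinate. Its potential is a sum of terms in at most six variables each, which lets us simulate it by a coordination game at polynomial precision. Finally, on a thin enough box, any field with non-zero curl is close to a gradient plus a multiple of $R$.

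\begin{center}
\begin{tabular}{ll}
\hline\hline
Encoding \eol{} by a clocked path & Lemmas \ref{lem:machine}, \ref{lem:track}\\
Hardness with one non-conservative coordinate & Proposition \ref{prop:core}\\
Replacing that coordinate by matching pennies & Lemma \ref{lem:pennies}\\
Replacing the potential by a coordination game & Lemma \ref{lem:sim}\\
Passing to an arbitrary non-gradient field & Lemma \ref{lem:zoom}\\
Tractable cases & Propositions \ref{prop:rigid}, \ref{prop:zs}\\
\hline\hline
\end{tabular}
\end{center}

\subsection{Related work}

Local notions of $\Phi$-equilibrium for non-concave games were proposed in \cite{CDL24}. The deviations against which gradient methods have no regret are studied in \cite{Ahu,AB,CDL25,SFJ}. The converse results in \cite{Ahu,SFJ} show that these particular algorithms suffer linear regret against fields with circulation. Zhang et al.\ \cite{EVI} give efficient algorithms for linear endomorphisms as deviations, and hardness for richer classes. Ahunbay \cite{Ahu} shows that stationary CE with respect to all tangent affine fields is PPAD-hard. We borrow from these two papers the observation that a family which spans the field of the game forces Nash equilibrium. The work here lies in showing that the gradients and one fixed field are enough to span the fields of hard games.

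Polymatrix games are PPAD-hard in general \cite{DGP}. The result closest to Theorem~\ref{thm:edge} is due to Cai and Daskalakis \cite{CD}, who prove hardness for three groups of players with coordination edges inside groups and zero-sum edges between them. Their instances have a growing number of zero-sum edges. Likewise, the hard instances of min-max optimisation in \cite{DSZ,BC} have many coordinates on both sides. A team facing one adversary, whose payoff is the negative of the team's, admits an approximation scheme \cite{AKP}. Theorem~\ref{thm:edge} shows that the condition on the outsider's payoff is essential. Computing mixed equilibria of potential games, or KKT points of quadratic programs, is CLS-complete \cite{BR,FGHS,QP}, but only at exponentially small error. Mehta's hardness for bimatrix games of constant rank \cite{Meh} is also a high-precision result. We know of no earlier PPAD-hardness result for games whose departure from a potential game has bounded rank.

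Several of our ingredients are adapted from earlier work. A tube with opposite flows in its core and near its wall goes back to Hirsch, Papadimitriou and Vavasis \cite{HPV}, whose field is not subject to any constraint on its curl. Making \eol{} local by writing and erasing circuit transcripts follows Rubinstein \cite{Rub}. Representing a real coordinate by a population of two-action players follows Babichenko \cite{Bab}. Expanding a function into ridge functions through its Fourier series is classical \cite{Bar}.

\section{Games, Equilibria \& Search Problems}\label{sec:prelim}

All action sets are intervals, so the set $X$ of profiles is a box. Norms are Euclidean, and $e_i$ is the unit vector of coordinate $i$. For $x\in X$ we write $\Pi_x$ for the projection onto the tangent cone of $X$ at $x$. It sets to zero those components that point out of a binding bound. Thus $\|\Pi_xb\|$ is the distance from $b$ to the normal cone at $x$. The nearest point of $X$ to $y$ is $\mathrm{proj}_X(y)$. Every continuous $g:X\to\R^d$ is the field of a game, obtained by integrating $g_i$ in $x_i$.

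\begin{definition}
A point $x\in X$ is an \textbf{$\epsilon$-solution} of $g$, or an \textbf{$\epsilon$-first-order Nash equilibrium}, if $\|\Pi_xg(x)\|\le\epsilon$.
\end{definition}

\begin{definition}[\cite{Ahu}]
A distribution $\sigma$ on $X$ is an \textbf{$\epsilon$-local CE} with respect to $F$ if $\E_{x\sim\sigma}\ip{\Pi_xf(x)}{g(x)}\le\epsilon$ for all $f\in F$. It is an \textbf{$\epsilon$-stationary CE} if $|\E_{x\sim\sigma}\ip{f(x)}{\Pi_xg(x)}|\le\epsilon$ for all $f\in F$.
\end{definition}

The definitions in \cite{Ahu} allow a further factor polynomial in the bounds on $f$ and $g$, which we absorb into $\epsilon$. A point mass at an $\epsilon$-solution is an equilibrium of both kinds, with error $\epsilon\sup_{f\in F,x}\|f(x)\|$.

We use two properties of an $\epsilon$-solution $x$ throughout. First, $g_i(x)>\epsilon$ forces $x_i$ to its upper bound, and $g_i(x)<-\epsilon$ forces it to its lower bound. Second, $\ip{g(x)}{x'-x}\le\epsilon\|x'-x\|$ for all $x'\in X$. The second property has a standard converse.

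\begin{lemma}\label{lem:gap}
Let $g$ be $L_g$-Lipschitz and $x^+=\mathrm{proj}_X(x+g(x))$. Then $x^+$ is a $(1+L_g)\|x^+-x\|$-solution. If $\ip{g(x)}{x'-x}\le\epsilon$ for all $x'\in X$, then $\|x^+-x\|\le\sqrt\epsilon$.
\end{lemma}

\begin{proof}
The vector $\nu=x+g(x)-x^+$ is normal to $X$ at $x^+$, and $\|g(x^+)-\nu\|\le(1+L_g)\|x^+-x\|$. Also, $\ip{\nu}{x-x^+}\le0$ gives $\|x^+-x\|^2\le\ip{g(x)}{x^+-x}$.
\end{proof}

An approximate fixed point of $x\mapsto x^+$ thus yields an approximate solution, so all of our search problems lie in PPAD \cite{Pap}. In a two-action game we identify a mixed strategy with its mean. Then $\max_{x'}\ip{g(x)}{x'-x}$ is the sum of the players' regrets, and the lemma turns approximate Nash equilibria into approximate solutions.

\begin{definition}
An instance of \eol{} consists of circuits $S,P:\{0,1\}^k\to\{0,1\}^k$. There is an edge from $a$ to $b$ if $a\ne b$, $S(a)=b$ and $P(b)=a$. The vertex $0$ has an outgoing edge and no incoming edge. An \textbf{answer} is a vertex $a\neq0$ that has an incoming edge or an outgoing edge, but not both.
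\end{definition}

Finding an answer is PPAD-complete \cite{Pap,DGP}. We also need the standard query bound.

\begin{lemma}\label{lem:query}
If $S$ and $P$ are given as oracles, then finding an answer with probability $1/4$ takes $2^{\Omega(k)}$ queries.
\end{lemma}

\begin{proof}
Take a uniformly random simple path $0=a_0,a_1,\dots,a_\ell$ with $\ell=\lfloor2^{k/3}\rfloor$, and isolate all other vertices. Count the output as a last query, and reveal $a_0,\dots,a_{q-1}$ for free before the $q$-th query. An algorithm with at most $\ell$ queries succeeds only if some query hits an unrevealed vertex of the path. Given no earlier hit, each query does so with probability at most $\ell/(2^k-2\ell)$. The total probability is $o(1)$.
\end{proof}

\section{Hardness with One Non-Conservative Coordinate}\label{sec:core}

\subsection{A clocked encoding of \eol}

Fix an instance. Take a circuit with input $a$ and wires $1,\dots,m$ in topological order. The first $k$ wires hold $a$, and each later wire is a gate applied to at most two earlier ones. The wires include the bits of $S(a)$ and $P(a)$, and three bits $\mathrm{in}(a)$, $\mathrm{out}(a)$, $\mathrm{nz}(a)$. These say whether $a$ has an incoming edge, has an outgoing edge, and is non-zero. Let $\tr(a)\in\{0,1\}^m$ list the values of all wires.

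A \emph{configuration} is a string $y=(y_0,A,B)\in\{0,1\}^n$ with $n=2m+1$. It consists of a \emph{flag} $y_0$ and two $m$-bit registers. Put $L=4m+1$. To each edge $e=(a,b)$ we associate configurations $y^{e,0},\dots,y^{e,L}$. We begin at $y^{e,0}=(\mathrm{nz}(a),\tr(a),0)$, and phase $0$ sets the flag to $1$. The registers then go through four stages of $m$ phases each:
\[
(\tr(a),0)\to(\tr(a),\tr(b))\to(0,\tr(b))\to(\tr(b),\tr(b))\to(\tr(b),0).
\]
Each phase treats one wire. Wires are written in increasing order and erased in decreasing order. Thus $y^{e,L}=(1,\tr(b),0)$, and $y^{e,j}$, $y^{e,j+1}$ can differ only in a coordinate $i_j$ that does not depend on $e$. If an edge $e'$ follows $e$, then $y^{e,L}=y^{e',0}$, since no edge enters $0$.

\begin{lemma}\label{lem:machine}
For each phase $j$ we can construct a set $\mathcal C_j$ of $O(n)$ constraints on at most three bits each, and Boolean functions $\alpha_j,\beta_j$ that together depend on at most two bits. None of them involves bit $i_j$. An assignment to the other bits satisfies $\mathcal C_j$ if and only if it agrees with $y^{e,j}$ for some edge $e$. In that case $\alpha_j$ and $\beta_j$ equal bit $i_j$ of $y^{e,j}$ and of $y^{e,j+1}$ respectively.
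\end{lemma}

\begin{proof}
In phase $0$, require that $A$ satisfies all gate equations, that its wire $\mathrm{out}$ is $1$, and that $B=0$. Let $\alpha_0$ be the wire $\mathrm{nz}$ of $A$, and let $\beta_0=1$.

In every other phase one register is at rest. It is $A$ in stages 1 and 4, and $B$ in stages 2 and 3. Each wire of the other register has a \emph{prescribed value}. For a gate wire, this is the gate applied to the earlier wires of the same register. For an input wire, it is the corresponding wire of the resting register: its $S$-wire in stage 1, its $P$-wire in stage 2, and its input wire in stages 3 and 4.

When wire $\ell$ is treated, require the following. The flag is $1$. The resting register satisfies all gate equations, and its wire $\mathrm{out}$ (in stage 1) or $\mathrm{in}$ (in stages 2--4) is $1$. In the other register, wires before $\ell$ have their prescribed values and wires after $\ell$ are $0$. The resting register then determines an edge, and induction over the wires shows that the other register is as described. When writing, let $\alpha_j=0$ and let $\beta_j$ be the prescribed value of wire $\ell$. When erasing, exchange the two.
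\end{proof}

\subsection{The path and its penalty}

Fix a non-decreasing, piecewise polynomial $C^8$ function $\rho:\R\to[0,1]$ that equals $0$ on $(-\infty,1/3]$, equals $1$ on $[2/3,\infty)$, and equals $1/2+4(\tau-1/2)$ for $|\tau-1/2|\le1/16$. Fix also a piecewise polynomial $C^8$ function $\zeta:\R\to[0,1]$ supported in $(-1/2,1/2)$, with $\zeta(0)=1$. We extend a Boolean function $\alpha$ of the bits in a set $I$ to real arguments by
\begin{equation}\label{eq:ext}
\hat\alpha(y)=\sum_{a\in\{0,1\}^I}\alpha(a)\prod_{i\in I}\zeta(y_i-a_i).
\end{equation}
At most one summand is non-zero at any point. We identify a constraint with the indicator of its violation.

Our points are $x=(y,p)\in\R^n\times\R^2$, where $p=(s,w)$ is the clock. For $p\ne0$, let $\tau\in\R/L\mathbb Z$ be such that $p$ has angle $2\pi\tau/L$. Each edge $e$ gives a curve
\[
\gamma_e(\tau)=\Big(y^{e,0}+\sum_{j=0}^{L-1}\rho(\tau-j)\,(y^{e,j+1}-y^{e,j}),\ \cos\frac{2\pi\tau}L,\ \sin\frac{2\pi\tau}L\Big),\qquad\tau\in\R.
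\]
In the next display, $\tau-j$ denotes its representative in $(-L/2,L/2]$. Define
\begin{align*}
\chi_j(\tau)&=\rho(\tau-j+1/2)-\rho(\tau-j-1/2),\\
D_j(y,\tau)&=\sum_{i\ne i_j}y_i^2(1-y_i)^2+\sum_{C\in\mathcal C_j}\hat C(y)^2+\Big(y_{i_j}-(1-\rho(\tau-j))\hat\alpha_j(y)-\rho(\tau-j)\hat\beta_j(y)\Big)^2,\\
D(x)&=(\|p\|^2-1)^2+\rho(\|p\|^2)\sum_{j=0}^{L-1}\chi_j(\tau)D_j(y,\tau).
\end{align*}
The $\chi_j$ form a partition of unity on the circle, and $\chi_j$ is supported in $[j-1/6,j+7/6]$. The factor $\rho(\|p\|^2)$ vanishes near $p=0$. Hence $D$ is a non-negative $C^8$ function on $\R^{n+2}$. Its derivatives up to order eight are at most $\poly(n)$ on any ball of polynomial radius about the origin.

We work in the box
\[
Z=\{x:\ y_0\in[1/2,2],\ \ y_i\in[-1,2]\text{ for }i\neq0,\ \ p\in[-2,2]^2\},
\]
and write $t=y_0-1/2\in[0,3/2]$. The flag changes only along the edge $e_0$ that leaves $0$. The curve of this edge enters $Z$ through the face $t=0$, at the point $x^0=\gamma_{e_0}(1/2)$. The force that will drive the clock is
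\[
\omega(x)=(5+sw)\,e_t+t\,(s\,e_w-w\,e_s).
\]
On $Z$ we have $5+sw\ge1$ and $\|\omega\|\le10$. Call $x$ \emph{terminal} if rounding the input wires of register $A$ gives an answer to the \eol{} instance.

\begin{lemma}\label{lem:track}
We have $D(x^0)=0$. Moreover, there is $M=\poly(n)$, at least $100$ and at least the diameter of $Z$, such that $\|\nabla^2D\|\le M$ on $Z$ and the following hold for every $x\in Z$ with $D(x)\le M^{-8}$.
\begin{enumerate}
\item If $t=0$, then $\ip{\nabla D(x)}{x-x^0}\ge0$.
\item If $t>0$ and $x$ is not terminal, then $x$ is interior to $Z$ and $\|\nabla D(x)\|\ge\sqrt{D(x)}/M$. Also, there is a vector $V$ with
\[
\|V\|\le M,\qquad\ip{\omega(x)}{V}\ge\frac1M,\qquad|\ip{\nabla D(x)}{V}|\le M^5\sqrt{D(x)}\,\|\nabla D(x)\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We take $M$ to be a large enough polynomial. In particular, it bounds $8L$, the speeds of the curves, and the second and third derivatives of $D$ within distance $1$ of $Z$.

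\emph{Where $D$ vanishes.} For $\tau\in[j-1/6,j+7/6]$, the $y$-part of $\gamma_e(\tau)$ is $y^{e,j}+\rho(\tau-j)(y^{e,j+1}-y^{e,j})$, and $D_j$ vanishes there by Lemma~\ref{lem:machine}. So for $e=(a,b)$ we have $D\circ\gamma_e=0$ on $[1/6,L-1/6]$. In particular $D(x^0)=0$. Curves of consecutive edges coincide within time $1/3$ of their junction. Hence the interval extends down to $-1/3$ if $a$ has an incoming edge, and up to $L+1/3$ if $b$ has an outgoing edge.

\emph{Points with small $D$ are near a curve.} Write $D=D(x)$. We have $|\|p\|-1|\le\sqrt D$, so $\rho(\|p\|^2)=1$. Hence some $j$ has $\chi_j(\tau)>0$ and $D_j(y,\tau)\le D$. Each $y_i$ with $i\ne i_j$ is then within $2\sqrt D$ of a bit. The extensions \eqref{eq:ext} are $\poly(n)$-Lipschitz, so these bits satisfy $\mathcal C_j$, and they agree with $y^{e,j}$ for some edge $e=(a,b)$. The last term of $D_j$ controls $y_{i_j}$. Lifting $\tau$ to $[j-1/6,j+7/6]$, we obtain
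\begin{equation}\label{eq:near}
\|x-\gamma_e(\tau)\|\le M_0\sqrt D
\end{equation}
for a polynomial $M_0$ that does not depend on $M$. In particular, no bound of $Z$ other than $t\ge0$ can bind at $x$.

\emph{A Taylor estimate.} Suppose $D(\bar x)=0$, and $\Delta=x-\bar x$ satisfies $\|\Delta\|\le M\sqrt D$. The function $D$ is non-negative, so $\nabla D(\bar x)=0$. Comparing both $\ip{\nabla D(x)}\Delta$ and $2D(x)$ with $\ip{\Delta}{\nabla^2D(\bar x)\Delta}$ gives
\begin{equation}\label{eq:taylor}
\ip{\nabla D(x)}\Delta\ge2D-M\|\Delta\|^3\ge2D-M^4D^{3/2}\ge D.
\end{equation}

\emph{Part 1.} If $t\le1/8$, then the flag of $\gamma_e(\tau)$ lies strictly between $1/4$ and $3/4$. This forces $e=e_0$ and $|\tau-1/2|<1/16$, where the flag moves at speed $4$. If $t=0$, then \eqref{eq:near} gives $|\tau-1/2|\le M_0\sqrt D/4$, and so $\|x-x^0\|\le M\sqrt D$. Apply \eqref{eq:taylor} with $\bar x=x^0$.

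\emph{Part 2.} Suppose $\tau\le1/4$ and $a$ has no incoming edge. Then $y$ is close to $y^{e,0}$. Since $y_0\ge1/2$, we have $\mathrm{nz}(a)=1$, so $x$ is terminal. Similarly, $x$ is terminal if $\tau\ge L-1/4$ and $b$ has no outgoing edge. Both cases are excluded, so $D\circ\gamma_e$ vanishes in a neighbourhood of $\tau$.

Put $\bar x=\gamma_e(\tau)$ and $V=\gamma_e'(\tau)$. By \eqref{eq:near} and \eqref{eq:taylor}, $\|\nabla D(x)\|\ge\sqrt D/M$. Differentiating $\nabla D\circ\gamma_e=0$ gives $\nabla^2D(\bar x)V=0$, and therefore
\[
|\ip{\nabla D(x)}V|\le M\|\Delta\|^2\|V\|\le M^4D\le M^5\sqrt D\,\|\nabla D(x)\|.
\]
Finally, $V_t\ge0$, and $\ip{\omega(x)}V=(5+sw)V_t+2\pi t\|p\|/L\ge V_t+t/L$. If $t\le1/8$, then $V_t=4$, as in part 1. Otherwise $t/L\ge1/(8L)\ge1/M$.
\end{proof}

\subsection{The switch}

Add a coordinate $z\in[0,1]$, and set $\delta=M^{-8}$, $\kappa=M^{-4}$ and $K=100/\delta^2$. Define
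\begin{align*}
H(x,z)&=Kz\,(\delta^2-D(x))+(2z-1)\,t\,(5+sw)-\frac\kappa2\|x-x^0\|^2,\\
\varphi(x,z)&=-2(2z-1)\,tw,\\
G&=\nabla H+\varphi\,e_s.
\end{align*}
The field $G$ agrees with $\nabla H$ in every coordinate except $s$. Its components are
\begin{align}
G_x&=-Kz\nabla D(x)+(2z-1)\,\omega(x)-\kappa(x-x^0),\label{eq:Gx}\\
G_z&=100\,(1-D(x)/\delta^2)+2t(5+sw).\label{eq:Gz}
\end{align}

\begin{proposition}\label{prop:core}
Let $\epsilon=M^{-23}$. If $(x,z)$ is an $\epsilon$-solution of $G$ on $Z\times[0,1]$, then $x$ is terminal.
\end{proposition}

\begin{proof}
The last term of \eqref{eq:Gz} lies in $[0,27]$. Hence
\begin{equation}\label{eq:switch}
D(x)>2\delta^2\ \Rightarrow\ z=0,\qquad\qquad D(x)<\delta^2/2\ \Rightarrow\ z=1.
\end{equation}

\emph{There is no solution on the face $t=0$.} Suppose $t=0$. By \eqref{eq:switch} and Lemma~\ref{lem:track}(1), we have $z\ip{\nabla D(x)}{x-x^0}\ge0$. The vector $\omega(x)$ is parallel to $e_t$, and so it is orthogonal to $x-x^0$. Thus
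\[
\kappa\|x-x^0\|^2\le\ip{G_x}{x^0-x}\le\epsilon\|x-x^0\|,
\]
which gives $\|x-x^0\|\le M^{-19}$. Both $D$ and $\nabla D$ vanish at $x^0$. It follows that $D(x)<\delta^2/2$, so $z=1$, and that $K\|\nabla D(x)\|\le100M^{-2}\le1/100$. The $t$-component of \eqref{eq:Gx} is then at least $99/100$. This is impossible with $t$ at its lower bound.

\emph{There is no solution outside the tube.} If $D(x)>2\delta^2$, then $z=0$, and the $t$-component of \eqref{eq:Gx} is $-(5+sw)-\kappa t\le-1$. This forces $t=0$, which we have excluded.

\emph{Every solution inside the tube is terminal.} We now have $t>0$ and $D(x)\le2\delta^2$. Suppose $x$ is not terminal, and take $V$ from Lemma~\ref{lem:track}(2). As $x$ is interior to $Z$, we have $\|G_x\|\le\epsilon$. So \eqref{eq:Gx} gives
\begin{equation}\label{eq:balance}
Kz\|\nabla D(x)\|\le10+\kappa M+\epsilon\le12.
\end{equation}
Taking the inner product of \eqref{eq:Gx} with $V$, we get
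\[
\frac{|2z-1|}M\le12\,M^5\sqrt2\,\delta+\kappa M^2+\epsilon M\le\frac1{3M}.
\]
Hence $z\in[1/3,2/3]$, and \eqref{eq:switch} gives $D(x)\ge\delta^2/2$. But then
\[
Kz\|\nabla D(x)\|\ge\frac{100}{3\delta^2}\cdot\frac{\delta}{\sqrt2M}>12,
\]
which contradicts \eqref{eq:balance}.
\end{proof}

\section{Coordination Games with One Matching Pennies Edge}\label{sec:poly}

\subsection{Matching pennies as the driving force}

We first move all of the non-conservative force into a single game of matching pennies. Write $u=(x,z)$, and note that $|\varphi|\le6$ on $Z\times[0,1]$. Add coordinates $v\in[-7,7]$ and $\lambda,\mu\in[-1,1]$. For a parameter $c\ge7$, define
\begin{align*}
H_1(u,v)&=H(u)-\tfrac12(v-\varphi(u))^2+\tfrac12sv,\\
G^c&=\nabla\big[H_1(u,v)+c(\lambda s+\mu v)\big]+2c^2(\mu\,e_\lambda-\lambda\,e_\mu).
\end{align*}

\begin{lemma}\label{lem:pennies}
Let $\eta\le1$. If $(u,v,\lambda,\mu)$ is an $\eta$-solution of $G^c$, then $u$ is an $O(\eta)$-solution of $G$. The implied constant is absolute.
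\end{lemma}

\begin{proof}
Put $\lambda^*=v/(2c)$ and $\mu^*=-s/(2c)$. Both lie in $[-1/2,1/2]$, and
\[
G^c_\lambda=2c^2(\mu-\mu^*),\qquad G^c_\mu=-2c^2(\lambda-\lambda^*).
\]
Suppose $|G^c_\lambda|>\eta$. Then $\lambda=\sgn(\mu-\mu^*)$, so $G^c_\mu$ has the opposite sign and magnitude at least $c^2$. This forces $\mu=-\sgn(\mu-\mu^*)$, which is impossible. The same argument applies to $G^c_\mu$. Hence $c|\lambda-\lambda^*|\le\eta$ and $c|\mu-\mu^*|\le\eta$.

Next, $G^c_v=\varphi-v+c(\mu-\mu^*)$. If $|\varphi-v|>2\eta$, then $v=7\,\sgn(\varphi-v)$, which contradicts $|\varphi|\le6$. So $|\varphi-v|\le2\eta$. Finally,
\[
G^c_u=G(u)+(v-\varphi)(\nabla\varphi+e_s)+c(\lambda-\lambda^*)e_s,
\]
and $\nabla\varphi$ is bounded by an absolute constant.
\end{proof}

List $\lambda$ and $\mu$ first. Then $G^c/(2c^2)$ is a gradient field plus $R$. We may reparametrise the other intervals affinely as $[-1,1]$ and compose the potential with this change. Each component of the field is multiplied by a positive constant, so the accuracy of a solution changes by at most a constant factor.

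\subsection{Simulating the potential}

By Lemma~\ref{lem:machine}, $H_1$ is a sum of $\poly(n)$ terms that each depend on at most six coordinates. The largest involve $z$, $s$, $w$ and three coordinates of $y$. Each term is $C^8$, has derivatives up to order eight bounded by $\poly(n)$ on $[-8,8]^6$, and can be evaluated efficiently. Call a function with these properties \emph{local}.

\begin{lemma}\label{lem:sim}
Let $\psi$ be a local function of $n$ variables, let $U\subseteq[-7,7]^n$ be a rational box with sides of length at least $1$, and let $\eta\in(0,1)$. In time $\poly(n,1/\eta)$ we can construct a multi-affine quadratic polynomial $\Phi$ on a cube $[0,1]^{n'}$, an affine map $\pi:[0,1]^{n'}\to U$, and $\eta'\in(0,\eta]$, with the following property. For every $b\in\R^n$, if $\xi$ is an $\eta'$-solution of $\nabla_\xi[\Phi(\xi)+\ip b{\pi(\xi)}]$, then $\pi(\xi)$ is an $\eta$-solution of $\nabla\psi+b$ on $U$. The coefficients of $\Phi$ and the number $1/\eta'$ are at most $\poly(n,1/\eta)$.
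\end{lemma}

\begin{proof}
Put $\eta_0=\eta/(6\sqrt n)$. In this proof, ``polynomial'' refers to $n$ and $1/\eta$.

\emph{Ridge functions.} Multiply each term of $\psi$ by a fixed cutoff that equals $1$ on $[-7,7]^6$ and is supported in $(-8,8)^6$. Expand the product in a Fourier series of period $16$. Integration by parts bounds the coefficient of a frequency $a\in\mathbb Z^6\setminus\{0\}$ by $\poly(n)/\|a\|^8$. Discarding the frequencies with $\|a\|>\Omega$ therefore changes the gradient by at most $\poly(n)/\Omega$. The other coefficients are six-dimensional integrals of Lipschitz functions, so Riemann sums give them to any inverse-polynomial accuracy. We obtain polynomially many integer vectors $a_r$ and sinusoids $\psi_r:\R\to\R$, all polynomially bounded, with
\[
\Big\|\nabla\psi(u)-\sum_r\psi_r(\ip{a_r}u)\,a_r\Big\|\le\eta_0\qquad\text{on }U.
\]

\emph{Threshold players.} Choose a polynomial $M_1$ such that each $\psi_r^+(\theta)=\psi_r(\theta)+M_1\theta$ has slope in $[1,2M_1]$. Take a grid $\theta_0<\theta_1<\cdots$ of mesh $\vartheta$ that covers the range of every $\ip{a_r}u$. Let $\Delta_{rj}=\psi_r^+(\theta_j)-\psi_r^+(\theta_{j-1})\ge\vartheta$. With new variables $\xi_{rj}\in[0,1]$, put
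\[
\Phi_0(u,\xi)=\sum_r\Big[\psi_r^+(\theta_0)\ip{a_r}u-\frac{M_1}2\ip{a_r}u^2+\sum_{j\ge1}\Delta_{rj}\,\xi_{rj}\,(\ip{a_r}u-\theta_j)\Big].
\]
At accuracy $\vartheta^2/2$, a solution has $\xi_{rj}=1$ whenever $\theta_j\le\ip{a_r}u-\vartheta$, and $\xi_{rj}=0$ whenever $\theta_j\ge\ip{a_r}u+\vartheta$. So $\psi_r^+(\theta_0)+\sum_j\Delta_{rj}\xi_{rj}$ is within $4M_1\vartheta$ of $\psi_r^+(\ip{a_r}u)$. For a small enough inverse-polynomial $\vartheta$, this gives $\|\nabla_u\Phi_0-\nabla\psi(u)\|\le2\eta_0$.

\emph{Populations.} Write the $i$-th side of $U$ as $[l_i,l_i+\ell_i]$, and substitute
\[
u_i=l_i+\frac{\ell_i}N\sum_{\nu=1}^N\xi'_{i\nu},\qquad\xi'_{i\nu}\in[0,1].
\]
This defines $\pi$ as a function of all the new variables. The only monomials of $\Phi_0$ that are not multi-affine are now the squares $(\xi'_{i\nu})^2$, whose coefficients are at most a polynomial divided by $N^2$. Delete them to obtain $\Phi$. The derivatives in the $\xi_{rj}$ are unchanged. For a large enough polynomial $N$, at a solution of accuracy $\vartheta^2/2$ we have
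\[
\frac{\partial}{\partial\xi'_{i\nu}}\big[\Phi+\ip b\pi\big]=\frac{\ell_i}N\big(\partial_i\psi(u)+b_i+\mathrm{err}_{i\nu}\big),\qquad|\mathrm{err}_{i\nu}|\le3\eta_0=\frac\eta{2\sqrt n}.
\]
Take $\eta'=\min\{\vartheta^2/2,\ \eta/(2N\sqrt n)\}$. If $\partial_i\psi(u)+b_i>\eta/\sqrt n$, then every $\xi'_{i\nu}$ equals $1$, so $u_i$ is at its upper bound. The opposite sign is symmetric. Hence $u$ is an $\eta$-solution. Finally, halve $\eta'$ and round the coefficients of $\Phi$ to rationals, finely enough that its gradient changes by at most the new $\eta'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
Apply Lemma~\ref{lem:sim} to $\psi=H_1$, with $\eta$ a small constant multiple of $M^{-23}$. The coordinates $s$ and $v$ become affine functions of $\xi$. Put
\[
Q(\lambda,\mu,\xi)=\frac1{2c^2}\big[\Phi(\xi)+c\,(\lambda\,s(\xi)+\mu\,v(\xi))\big].
\]
This polynomial is multi-affine and quadratic, and it has no monomial $\lambda\mu$.

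Introduce one player for each variable, whose two actions are the endpoints of its interval. Each quadratic monomial of $Q$ becomes the common payoff of the edge between its two players. Each linear monomial is added to the common payoff of some coordination edge at its player, which leaves the other endpoint's incentives unchanged. Join $\lambda$ and $\mu$ by matching pennies. For a large enough $c=\poly(n)$, all edge payoffs lie in $[-1,1]$. The field of this game is $\nabla Q+R$, and it has $d$ players, where $n\le d\le\poly(n)$.

For $C$ large enough, Lemma~\ref{lem:gap} turns a $d^{-C}$-Nash equilibrium into an $\eta'$-solution of $2c^2(\nabla Q+R)$. Lemma~\ref{lem:sim}, with $b=c(\lambda e_s+\mu e_v)$, turns this into a $2\eta$-solution of $G^c$. Lemma~\ref{lem:pennies} and Proposition~\ref{prop:core} then give an answer to the \eol{} instance.
\end{proof}

Let $\fquad$ consist of the gradients of the monomials of degree one and two on $[-1,1]^d$. This is a finite family that does not depend on the game.

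\begin{corollary}\label{cor:quad}
In the games of Theorem~\ref{thm:edge}, finding an explicitly listed $\epsilon$-stationary CE with respect to $\fquad\cup\{R\}$ is PPAD-complete for some $\epsilon=1/\poly(d)$.
\end{corollary}

\begin{proof}
The field $g=\nabla Q+R$ is a linear combination of these fields with polynomially bounded coefficients. Hence $\E\|\Pi_xg(x)\|^2=\E\ip{g(x)}{\Pi_xg(x)}\le\epsilon\,\poly(d)$, and some point of the support is an approximate solution.
\end{proof}

\section{Maximality of Gradient Fields}\label{sec:max}

\subsection{Every non-gradient field contains matching pennies}

\begin{lemma}\label{lem:zoom}
Let $f=f^d$ be regular with $\curl(f)\ge1/\poly(d)$, let $X=[-1,1]^d$, and let $\eta=1/\poly(d)$. Let $Q:\R^d\to\R$ have first and second derivatives that are polynomially bounded on balls of polynomial radius about the origin. Then there are $\eta'=1/\poly(d)$ and a function $h$ on $X$ such that $g=\nabla h+f$ has the following properties.
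\begin{enumerate}
\item The magnitude and Lipschitz constant of $\nabla h$ are at most $\poly(d)$.
\item Both $\nabla h(x)$ and $g(x)$ lie in the tangent cone of $X$ at every $x\in X$.
\item A projection followed by an affine map, neither depending on $Q$, sends every $x$ with $\|g(x)\|\le\eta'$ to an $\eta$-solution of $\nabla Q+R$ on $X$.
\end{enumerate}
One query to $(h,\nabla h)$ needs one query to $(Q,\nabla Q)$. If $Q$ is quadratic and the assumptions of Theorem~\ref{thm:main}(3) hold, then $h$ is piecewise quadratic and can be constructed in polynomial time.
\end{lemma}

\begin{proof}
After renumbering the coordinates, there is a point $x^*$ at which
\[
c=\tfrac12\big(\partial_2f_1(x^*)-\partial_1f_2(x^*)\big)\ge1/\poly(d).
\]
The Jacobian of $f$ is Lipschitz, so we may move $x^*$ slightly and assume that its distance from the boundary of $X$ is at least $\varrho=1/\poly(d)$. For $0<r\le\varrho/2$, put
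\[
\Lambda=\mathrm{diag}(r,r,r^2,\dots,r^2),\qquad\iota(y)=x^*+\Lambda y,\qquad X'=\iota(X).
\]
Let $J$ be the Jacobian of $f$ at $x^*$. For $y\in X$, Taylor's theorem gives $\Lambda f(\iota(y))=\Lambda f(x^*)+\Lambda J\Lambda y$, up to an error of $r^3\poly(d)$. The entries of $\Lambda J\Lambda$ outside its leading $2\times2$ block are also at most $r^3\poly(d)$. The antisymmetric part of that block contributes $cr^2R(y)$. Its symmetric part and the constant term together form the gradient of a quadratic $q$. Define $h_0$ on $\R^d$ by $h_0\circ\iota=cr^2Q-q$, and put $g_0=\nabla h_0+f$. Then
\[
\big\|\Lambda g_0(\iota(y))-cr^2\big(\nabla Q(y)+R(y)\big)\big\|\le r^3\poly(d)\qquad\text{for all }y\in X.
\]
Choose $r=1/\poly(d)$ so that the right-hand side is at most $cr^2\eta/2$, and put $\eta'=cr^2\eta/4$. The matrix $\Lambda$ is diagonal with entries in $(0,1]$. So $\iota^{-1}$ maps $2\eta'$-solutions of $g_0$ on $X'$ to $\eta$-solutions of $\nabla Q+R$ on $X$.

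It remains to confine play to $X'$. Let $M_2=\poly(d)$ bound $\eta'$, and also the magnitudes and Lipschitz constants of $\nabla h_0$ and $g_0$ on $X$. Define
\[
h(x)=h_0(x)-\frac{K'}2\,\mathrm{dist}(x,X')^2,\qquad K'=\max\Big\{\frac{4M_2}\varrho,\frac{2M_2^2}{\eta'}\Big\}.
\]
Property 1 is immediate. With $x'=\mathrm{proj}_{X'}(x)$, we have $g(x)=g_0(x)-K'(x-x')$. If $x_i=\pm1$, then the $i$-th component of $-K'(x-x')$ points inwards and has magnitude at least $2M_2$. This proves property 2.

If $\|g(x)\|\le\eta'$, then $\|x-x'\|\le2M_2/K'$, and so
\[
\|g_0(x')-K'(x-x')\|\le\eta'+2M_2^2/K'\le2\eta'.
\]
Since $x-x'$ is normal to $X'$ at $x'$, the point $x'$ is a $2\eta'$-solution of $g_0$ on $X'$. This proves property 3. The construction needs $f(x^*)$ and $J$ only to inverse-polynomial accuracy, and finite differences provide this.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 2 and 3]
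Let $g=\nabla h+f$ be as in Lemma~\ref{lem:zoom}, and choose $B_h=\poly(d)$ with $\nabla h/B_h\in\fgrad$. Tangency gives $\Pi_xg=g$ and $\Pi_x\nabla h=\nabla h$. It also gives $\ip{\Pi_xf}g\ge\ip fg$, because $f-\Pi_xf$ is a normal vector. Hence every $\epsilon$-local or $\epsilon$-stationary CE $\sigma$ with respect to $F$ satisfies
\[
\E_{x\sim\sigma}\|g(x)\|^2=\E\ip{\nabla h}g+\E\ip fg\le(B_h+1)\epsilon.
\]
Take $\epsilon=\min\{\eta',\ \eta'^2/(2B_h+2)\}$. By Markov's inequality, $\sigma$ puts mass at least $1/2$ on points with $\|g(x)\|\le\eta'$. An $\epsilon$-first-order Nash equilibrium is itself such a point. Each of the three problems therefore produces an $\eta$-solution of $\nabla Q+R$, either by scanning the support or, with probability at least $1/2$, by sampling.

For part 3, let $Q$ be the quadratic from the proof of Theorem~\ref{thm:edge}, reparametrised on $[-1,1]^d$.

For part 2, repeat Section~\ref{sec:core} with $S$ and $P$ given as oracles. Let $\tr(a)$ consist of $a$, $S(a)$, $P(a)$, $\mathrm{in}(a)$, $\mathrm{out}(a)$ and $\mathrm{nz}(a)$, and treat each non-input wire as a single gate of the $k$ inputs. Then $m=3k+3$. Lemma~\ref{lem:machine} holds except for its bounds on arity, and those were used only to apply Lemma~\ref{lem:sim}. In particular, the partial derivatives of \eqref{eq:ext} up to order eight are bounded by constants at any arity, since at most one summand is non-zero at a point. For the same reason, $H_1$ and its gradient can be evaluated with $\poly(k)$ queries to $S$ and $P$.

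Take $c=7$ in Lemma~\ref{lem:pennies} and reparametrise. We get a field $\nabla Q+R$ in dimension $6k+13$, every $1/\poly(k)$-solution of which reveals an answer. Given $d$, let $k=\lfloor(d-13)/6\rfloor$ and pad with unused coordinates. An algorithm for any of the three problems that succeeds with probability $1/2$ now finds an answer with probability $1/4$. Lemma~\ref{lem:query} gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
We recall the argument of \cite{Ahu} for the cube. Let $x^{j+1}=\mathrm{proj}_X(x^j+\eta g(x^j))$ for $0\le j<T$, and interpolate by $x(\tau)=\mathrm{proj}_X(x^j+(\tau-j)\eta g(x^j))$ for $\tau\in[j,j+1]$. This curve has at most $(d+1)T$ linear pieces. Inside a piece the tangent cone is constant, $\dot x=\eta\,\Pi_xg(x^j)$, and the coordinates at a bound do not move. So every $C^1$ function $h$ satisfies
\[
\ip{\Pi_x\nabla h(x)}{g(x^j)}\le\frac1\eta\frac{d}{d\tau}h(x(\tau))=\ip{\nabla h(x)}{\Pi_xg(x^j)}.
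\]
Also $\|g(x(\tau))-g(x^j)\|\le\eta L_gG_g$. For $\tau$ uniform on $[0,T]$, both equilibrium errors against $\nabla h$ are therefore at most
\[
\sup_X\|\nabla h\|\cdot\Big(\frac{2\sqrt d}{\eta T}+\eta L_gG_g\Big).
\]
Now let $h_f(x)=\int_0^1\ip{f(rx)}x\,dr$, and let $J$ denote the Jacobian of $f$. Then
\[
\nabla h_f(x)-f(x)=\int_0^1r\,\big(J(rx)^\top-J(rx)\big)x\,dr,
\]
which has norm at most $d^{3/2}\curl(f)$. The errors against $f$ and against $\nabla h_f$ thus differ by at most $G_gd^{3/2}\curl(f)$. Choose $\eta$, and then $T$, so that the errors against $\fgrad$ and $\nabla h_f$ are at most $\epsilon/2$. For fields in $F$, the integrands are polynomially Lipschitz inside each piece. Passing to the midpoints of a polynomially fine subdivision therefore costs at most another $\epsilon/2$.
\end{proof}

\section{What Remains Tractable}

Rotations are not hard by themselves. Suppose $W$ is antisymmetric. Then on $X=[-1,1]^d$,
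\begin{equation}\label{eq:lp}
\max_{x'\in X}\ip{Wx+b}{x'-x}=\|Wx+b\|_1-\ip bx,
\end{equation}
which is convex and piecewise linear in $x$. Its minimum over $X$ is zero, since an exact solution exists. A linear program thus finds a point at which $Wx+b$ is normal to $X$. This is the fixed-point oracle that the regret-matching algorithm of \cite{Ahu} needs.

\begin{proposition}\label{prop:rigid}
Let $F_{\mathrm{RIG}}$ consist of the translations $e_i$ and the rotations $x_je_i-x_ie_j$. In any game on $[-1,1]^d$ whose field is bounded by $G_g$, an $\epsilon$-stationary CE with respect to $F_{\mathrm{RIG}}$ can be found with $\poly(d,G_g,1/\epsilon)$ time and evaluations of $g$.
\end{proposition}

\begin{proof}
Run multiplicative weights with one expert for each field in $\pm F_{\mathrm{RIG}}$. In each round the weighted average of the experts has the form $Wx+b$, with $W$ antisymmetric. Use \eqref{eq:lp} to choose $x$ at which this vector is normal to $X$, and give expert $f$ the reward $\ip{f(x)}{\Pi_xg(x)}$. The weighted average reward is non-positive, being the inner product of a normal and a tangent vector. After $O(G_g^2\log(d+1)/\epsilon^2)$ rounds, every expert has average reward at most $\epsilon$. Output the uniform distribution on the chosen points.
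\end{proof}

So $\fquad$ and $F_{\mathrm{RIG}}$ are each tractable, while adding a single element of the second family to the first is PPAD-hard. At the level of games the two sides behave differently, as a grid search in the manner of \cite{KT} shows.

\begin{proposition}\label{prop:zs}
Consider two-action polymatrix games with edge payoffs in $[-1,1]$, in which all but $k\ge1$ edges are zero-sum. For $\epsilon\le1/2$, an $\epsilon$-Nash equilibrium can be found in time $(k/\epsilon)^{O(k)}$ times a polynomial in the input size.
\end{proposition}

\begin{proof}
The field is $Wx+b+Ux$, where $W$ is antisymmetric and $U$ comes from the $k$ exceptional edges. Let $I$ be the set of their endpoints. For each point $\hat x$ of a grid of mesh $\eta$ in $[-1,1]^I$, minimise \eqref{eq:lp} with $b+U\hat x$ in place of $b$, over those $x\in X$ with $\|x_I-\hat x\|_\infty\le\eta$. On this set the objective is within $O(k\eta)$ of the sum of the players' regrets. An exact equilibrium is feasible for some $\hat x$. So the best point found has total regret $O(k\eta)$, and it suffices to take $\eta=\Theta(\epsilon/k)$.
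\end{proof}

\section{Further Directions}

We have shown that at inverse-polynomial accuracy, gradient fields are a maximal tractable class, both as deviations and as fields of games. Three questions seem to need different constructions.

\subsubsection*{Two players}
The usual reduction from polymatrix to bimatrix games adds a zero-sum game of large rank, so it does not preserve the structure in Theorem~\ref{thm:edge}.
\begin{center}
\emph{Do bimatrix games $(A,B)$ in which $A-B$ has fixed rank admit\\ a fully polynomial approximation scheme?}
\end{center}

\subsubsection*{Sparse games \& constant accuracy}
Our games have polynomial degree, and we use payoffs on polynomially separated scales.
\begin{center}
\emph{Is one zero-sum edge still hard on graphs of bounded degree, at constant accuracy?}
\end{center}

\subsubsection*{Other maximal families}
Theorem~\ref{thm:main} treats the families that contain $\fgrad$. Proposition~\ref{prop:rigid} shows that there are tractable families of a different kind.
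\begin{center}
\emph{For which linear spaces of affine vector fields is stationary CE tractable on the cube?}
\end{center}

\end{document}
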